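\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\SPD}{\mathbb{S}_{++}^{n}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}

\title{CONDITIONING FLOORS FOR PARAMETERIZED COVARIANCE METRICS\\
WHEN THE DATA ENTER LINEARLY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Mishra, Jawanpuria and Mostajeran precondition optimization over
$n\times n$ covariance matrices with a family of metrics indexed by $(p,q)$.
Under a structural hypothesis on the Hessian at one solution, their tuned member
has condition number one. We ask how much of this survives when the data enter
the objective linearly and the solution ranges over all matrices of condition
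number at most $\kappa$. We bound the worst Riemannian condition number from
below for every $C^2$ objective with positive definite Hessian. For
$n\geq\max\{3,1+\log\kappa\}$, the best possible value has order
$\kappa^{\Delta}$, with an explicit logarithmic factor when $p+q=1$. Here
$\Delta$ is the $\ell_\infty$ distance from $(p,q)$ to the boundary of the unit
square. Outside the square, the exponent $\Delta$ is exact for every $n\geq3$.
At the Bures--Wasserstein corner, in each fixed dimension $n\geq2$, the best
possible order is $\log\kappa$ divided by the $n$-fold iterated logarithm of
$\kappa$.
\end{abstract}

\noindent\textbf{Keywords:} Covariance matrices, Riemannian optimization,
preconditioning, lower bounds, Bures--Wasserstein

\section{INTRODUCTION}

Gradient descent on the cone $\SPD$ of symmetric positive-definite matrices
depends on a Riemannian metric, and the metric serves as a preconditioner
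\cite{mishra}. Its quality is measured by the condition number of the Riemannian
Hessian at the solution, which sets the local rate. Han et al.\ \cite{han} use
this number to compare the Bures--Wasserstein (BW) and affine-invariant metrics.
Zhou et al.\ \cite{zhou} bound it for the Alpha-Procrustes metrics in terms of
the Euclidean Hessian and the condition number $\kappa$ of the solution.

Our starting point is the work of Li et al.\ \cite{li}. Their two-parameter
family has the Euclidean metric at $(0,0)$, BW at $(1,0)$ and $(0,1)$, and the
affine-invariant metric at $(1,1)$. They consider a Euclidean Hessian that is a
pure power at the solution, $U\mapsto cX^{-r^\star/2}UX^{-r^\star/2}$. A member
of degree $r=p+q$ then has condition number at least $\kappa^{|r-r^\star|}$, and
the diagonal member $p=q$ attains this floor. Tuning $r$ brings the floor down
to one, whether $r^\star$ lies between the named degrees or beyond them.

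That analysis concerns the Hessian at a single point, which can be prescribed
freely. An objective, however, is usually solved for many data sets. In least
squares, precision estimation and Bregman proximal steps the problem has the
form
\begin{equation}
\min_{X}\ f(X)-\tr(CX),
\label{eq:tilt}
\end{equation}
where only $C$ carries the data. The Hessians at all the solutions are then
second derivatives of one function, and they constrain each other. We determine
what these constraints cost.

A related question, from the study of mirror descent, is whether a metric equals
the Hessian of a potential. Gunasekar et al.\ \cite{gunasekar} discuss the
integrability condition. Z.~Li et al.\ \cite{lwla} show that commuting
parametrizations give mirror flows, and observe that the factorization
$X=VV^\top$ behind BW does not commute. Thanwerdas and Pennec \cite{tp} study
metrics on $\SPD$ that do have potentials. These works concern exact equality.
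Conditioning allows a distortion and an arbitrary scale factor at each point. To
our knowledge, the least distortion has not been determined before.

\textbf{Contributions.} We give a conditioning floor for \eqref{eq:tilt} that
assumes no symmetry or power structure of $f$. Over the solutions with a fixed
simple spectrum, we compute it exactly for every kernel metric
(Proposition~\ref{prop:cycle}). Over all solutions of condition number at most
$\kappa$, its exponent is the distance from $(p,q)$ to the boundary of the
square spanned by the named metrics. This holds outside the square for all
$n\geq3$, and inside it once $n\geq1+\log\kappa$
(Proposition~\ref{prop:square}). For BW in fixed dimension, we prove matching
upper and lower bounds that involve an iterated logarithm
(Proposition~\ref{prop:bw}). For each $n\geq3$, this identifies the members
whose floor stays bounded (Corollary~\ref{cor:bounded}).

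\section{CONDITIONING OVER ALL SOLUTIONS}
\label{sec:setup}

\textbf{The metrics.}
Let $n\geq2$ and write $X=P\diag(d)P^\top$ with $P\in SO(n)$. A \emph{weight} is
a smooth, symmetric, positive function $\phi$ on $(0,\infty)^2$. It defines the
kernel metric of Hiai and Petz \cite{hiai},
\[
g^\phi_X(U,U)=\sum_{i,j}\frac{(P^\top UP)_{ij}^2}{\phi(d_i,d_j)} .
\]
The weight has degree $r$ if $\phi(tx,ty)=t^r\phi(x,y)$. Constant factors do not
affect conditioning, so we take $\phi(1,1)=1$. The family of \cite{li} is then
\[
\phi_{p,q}(x,y)=\tfrac12(x^py^q+x^qy^p),\qquad r=p+q .
\]

\textbf{The objectives.}
For $\kappa>1$, let $\Omega_\kappa$ be the convex cone of $X\in\SPD$ with
$d_{\max}/d_{\min}\leq\kappa$. Call $f\in C^2(\SPD)$ \emph{admissible} if its
Euclidean Hessian is positive definite on $\Omega_\kappa$. For $C=\nabla f(X)$,
a point $X\in\Omega_\kappa$ is then a critical point of \eqref{eq:tilt} and its
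unique minimizer on $\Omega_\kappa$. At a critical point the Riemannian and
Euclidean Hessians agree as quadratic forms \cite[Proposition~1]{li}. The
Riemannian condition number $\kappa_\phi(f,X)$ is therefore the ratio of the
largest to the smallest value of
\begin{equation}
\nabla^2f(X)[U,U]\,/\,g_X^\phi(U,U),\qquad U\neq0 .
\label{eq:rayleigh}
\end{equation}

\textbf{The floor.}
The quantity we study is
\[
K_\phi(n,\kappa)=\inf_{f\text{ admissible}}\ \sup_{X\in\Omega_\kappa}
\kappa_\phi(f,X),
\]
written $K_{p,q}$ for $\phi=\phi_{p,q}$. The objective may be designed to suit
the metric. A lower bound on $K_\phi$ thus applies to every admissible
objective, for some data $C$.

\textbf{The frames.}
As in \cite{li}, put $E_{ii}=Pe_ie_i^\top P^\top$ and
$E_{ij}=P(e_ie_j^\top+e_je_i^\top)P^\top/\sqrt2$ for $i\neq j$, and
\[
b_{ij}=\nabla^2f(X)[E_{ij},E_{ij}],\qquad
\lambda_{ij}=\phi(d_i,d_j)\,b_{ij}.
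\]
Each $\lambda_{ij}$ is a value of \eqref{eq:rayleigh}, so
$\kappa_\phi(f,X)\geq\max\lambda_{ij}/\min\lambda_{ij}$. Equality holds for a
trace function $f=\tr\psi(X)$. Indeed, by the Daleckii--Krein formula
\cite[Section~V.3]{bhatia}, its Hessian is diagonal in the frames, with
\begin{equation}
b_{ij}=\frac{\psi'(d_i)-\psi'(d_j)}{d_i-d_j},
\label{eq:dk}
\end{equation}
read as $\psi''(d_i)$ when $d_i=d_j$.

\section{THE ROLE OF THE UNIT SQUARE}
\label{sec:square}

A version of \eqref{eq:dk} holds for every objective after averaging over the
eigenbasis. Let $\E$ denote the Haar average over $P\in SO(n)$, and put
$F(d)=\E f(P\diag(d)P^\top)$. For orthogonally invariant $f$, the next identity
is part of the Hessian formula of Lewis and Sendov \cite{lewis}. Drusvyatskiy
and Kempton \cite{drus} derive that formula from the geometry of orbits, and we
use the same idea.

\begin{proposition}[Averaged frame diagonal]
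\label{prop:avg}
For every $f\in C^2(\SPD)$ and $i\neq j$,
\begin{equation}
(d_i-d_j)\,\E b_{ij}=\partial_iF(d)-\partial_jF(d).
\label{eq:avg}
\end{equation}
\end{proposition}

\begin{proof}
Let $A=e_ie_j^\top-e_je_i^\top$ and $X(t)=Pe^{tA}\diag(d)e^{-tA}P^\top$. Then
\[
X'(0)=-\sqrt2\,(d_i-d_j)E_{ij},\qquad X''(0)=-2(d_i-d_j)(E_{ii}-E_{jj}).
\]
By invariance of Haar measure, $\E f(X(t))$ is constant. Its second derivative
at $0$ is $2(d_i-d_j)^2\E b_{ij}-2(d_i-d_j)(\partial_iF-\partial_jF)$. This
proves \eqref{eq:avg} for $d_i\neq d_j$, and continuity gives the rest.
\end{proof}

The right side of \eqref{eq:avg} sums to zero around a cycle. A \emph{cycle}
$\gamma$ is a list $i_0,\dots,i_N=i_0$ with $N\geq2$ and no other repeated
index. Give a step between $i$ and $j$ the cost $w(d_i,d_j)$, where
\[
w(x,y)=|x-y|\,/\,\phi(x,y).
\]
Let $W^+_\gamma$ be the total cost of the steps that increase the eigenvalue,
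and $W^-_\gamma$ that of the steps that decrease it.

\begin{proposition}[Exact floor on one spectrum]
\label{prop:cycle}
Fix $d_1>\dots>d_n>0$ with $d_1/d_n\leq\kappa$, and let $\mathcal O$ be the set
of symmetric matrices with these eigenvalues.
\begin{enumerate}
\item[(i)] For every admissible $f$ and every cycle $\gamma$, there is one
$X\in\mathcal O$ at which, for all weights $\phi$,
\[
\kappa_\phi(f,X)\geq
\max\{W^+_\gamma/W^-_\gamma,\ W^-_\gamma/W^+_\gamma\}.
\]
\item[(ii)] For every weight $\phi$,
\[
\min_{f\text{ admissible}}\ \max_{X\in\mathcal O}\kappa_\phi(f,X)
=\max_\gamma\,W^+_\gamma/W^-_\gamma ,
\]
and a trace function attains the minimum.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The function $P\mapsto\sum_k(d_{i_k}-d_{i_{k-1}})\,b_{i_{k-1}i_k}$ is
continuous and does not involve $\phi$. It has mean zero by \eqref{eq:avg}.
Since $SO(n)$ is connected, it vanishes at some $P$. At that point, for every
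$\phi$,
\begin{equation}
\sum_{\text{steps up}}w(d_i,d_j)\,\lambda_{ij}
=\sum_{\text{steps down}}w(d_i,d_j)\,\lambda_{ij}.
\label{eq:balance}
\end{equation}
Hence $W^+_\gamma\min\lambda_{ij}\leq W^-_\gamma\max\lambda_{ij}$, and the same
holds with the signs exchanged.

(ii) Let $\Gamma$ be the maximum on the right. Part (i) gives the lower bound.
For the upper bound we use the standard shortest-path solution of difference
constraints. Give an upward step the length $\Gamma w$ and a downward step the
length $-w$. Reversing a cycle exchanges $W^+$ and $W^-$, so no cycle has
negative length. Let $y_i$ be the length of a shortest walk from $n$ to $i$. The
triangle inequality gives
\[
w(d_i,d_j)\leq y_i-y_j\leq\Gamma\,w(d_i,d_j)\qquad(i<j).
\]
Choose a smooth positive function $\psi''$ with $\psi''(d_i)=1/\phi(d_i,d_i)$
and $\int_{d_{i+1}}^{d_i}\psi''=y_i-y_{i+1}$. By \eqref{eq:dk}, the objective
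$\tr\psi(X)$ has every $\lambda_{ij}$ in $[1,\Gamma]$ on $\mathcal O$.
\end{proof}

The matrix in (i) is chosen before the weight. The bound therefore also applies
to a member that is tuned after seeing the solution. Li et al.\ give objectives
with a pure-power Hessian at every point for $r^\star=0$ and $r^\star=2$. For
$n\geq3$ no other exponent has one.

\begin{corollary}[Rigidity of the pure power]
\label{cor:rigid}
Let $n\geq3$ and let $f$ be admissible. If
$b_{ij}=c(X)(d_id_j)^{-r^\star/2}$ for all $i,j$ at every $X\in\mathcal O$, then
$r^\star\in\{0,2\}$.
\end{corollary}

\begin{proof}
Put $s=r^\star/2$. On a cycle through three eigenvalues $x>y>z$,
\eqref{eq:balance} becomes $(x-y)z^s+(y-z)x^s=(x-z)y^s$. Thus $t\mapsto t^s$
meets a chord at an interior point. It is strictly convex or strictly concave
unless $s\in\{0,1\}$.
\end{proof}

For a weight of degree $r$, the natural objective is $f_r=\tr\psi_r(X)$ with
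$\psi_r''(t)=t^{-r}$. By \eqref{eq:dk} and homogeneity, it has
$\lambda_{ij}=\rho(\tfrac12|\log(d_i/d_j)|)$, where
\begin{equation}
\rho(t)=\phi(e^t,e^{-t})\,\frac{\sinh((r-1)t)}{(r-1)\sinh t}.
\label{eq:rho}
\end{equation}
The fraction is read as $t/\sinh t$ at $r=1$, and $\rho(0)=1$.

\begin{proposition}[Homogeneous weights]
\label{prop:hom}
Let $\phi$ be homogeneous, and put $\xi=\tfrac12\log\kappa$ and
$\xi_n=\xi/(n-1)$. Then
\begin{equation}
\max\Bigl\{\frac{\rho(\xi)}{\rho(\xi_n)},\frac{\rho(\xi_n)}{\rho(\xi)}\Bigr\}
\ \leq\ K_\phi(n,\kappa)\ \leq\
\frac{\max_{[0,\xi]}\rho}{\min_{[0,\xi]}\rho}.
\label{eq:sandwich}
\end{equation}
For each admissible $f$, a single $X\in\Omega_\kappa$ gives the lower bound for
all homogeneous weights. If $\rho$ is monotone, then
$K_\phi(n,\kappa)\to\max\{\rho(\xi),1/\rho(\xi)\}$ as $n\to\infty$.
\end{proposition}

\begin{proof}
The objective $f_r$ gives the upper bound. For the lower bound, take the
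eigenvalues in geometric progression from $1$ to $\kappa$. Let $\gamma$ climb
through all of them and return in one step. For $x>y$,
\[
w(x,y)=\frac{\psi_r'(x)-\psi_r'(y)}{\rho(\frac12\log(x/y))}.
\]
The upward costs telescope, so $W^+_\gamma/W^-_\gamma=\rho(\xi)/\rho(\xi_n)$.
Apply Proposition~\ref{prop:cycle}(i). The limit follows from $\rho(\xi_n)\to1$.
\end{proof}

We now specialize to $\phi_{p,q}$. The $\ell_\infty$ distance from $(p,q)$ to
the boundary of $[0,1]^2$ is
\begin{equation}
\Delta=\Bigl|\max\{|p-\tfrac12|,|q-\tfrac12|\}-\tfrac12\Bigr|
=\tfrac12\,\bigl|\,|p-q|+|r-1|-1\,\bigr| .
\label{eq:delta}
\end{equation}

\begin{proposition}[The floor in the $(p,q)$ plane]
\label{prop:square}
Let $n\geq3$ and $\kappa\geq4$.
\begin{enumerate}
\item[(i)] If $n\geq1+\log\kappa$, then, with constants that depend only on
$(p,q)$,
\[
K_{p,q}(n,\kappa)\asymp
\begin{cases}
\kappa^\Delta, & r\neq1,\\
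\kappa^\Delta\log\kappa, & r=1,\ |p-q|\geq1,\\
\kappa^\Delta/\log\kappa, & r=1,\ |p-q|<1 .
\end{cases}
\]
The upper bounds hold for every $n$ and are achieved by $f_r$.
\item[(ii)] If $(p,q)\notin[0,1]^2$, then
$K_{p,q}(n,\kappa)\geq\tfrac14(\kappa/2)^\Delta$.
\item[(iii)] If $(p,q)\in(0,1)^2$, then
$K_{p,q}(n,\kappa)\geq\frac1{4n}\kappa^{\Delta(n-2)/(n-1)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Here $\phi(e^t,e^{-t})=\cosh((p-q)t)$. By \eqref{eq:rho} and
\eqref{eq:delta}, on $t\geq0$ we have $\rho(t)\asymp e^{\pm2\Delta t}$ if
$r\neq1$, and $\rho(t)\asymp(1+t)e^{\pm2\Delta t}$ if $r=1$. The sign is
negative in the open square and positive elsewhere. In each case $\rho$ is
within constant factors of a monotone function. Also $\xi_n\leq\tfrac12$, so
$\rho(\xi_n)\asymp1$. Both sides of \eqref{eq:sandwich} therefore have the order
of $\max\{\rho(\xi),1/\rho(\xi)\}$.

(ii) Assume $p\geq q$ by symmetry, so that $\Delta=\max\{p-1,-q\}$. For $x>y$ we
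have $\tfrac12x^py^q\leq\phi(x,y)\leq x^py^q$. Hence
\begin{equation}
w(x,y)\leq2x^{1-p}y^{-q},\qquad\text{and}\qquad
w(x,y)\geq\tfrac12x^{1-p}y^{-q}\ \text{ if }x\geq2y .
\label{eq:w}
\end{equation}
Use a cycle through the eigenvalues $1<y<\kappa$, and place the other $n-3$ at
any further distinct points of $(1,\kappa)$. For $y=2$,
$W^+/W^-\geq w(2,1)/w(\kappa,1)\geq\frac14(\kappa/2)^{p-1}$. For $y=\kappa/2$,
$W^+/W^-\geq w(\kappa,\kappa/2)/w(\kappa,1)\geq\frac14(\kappa/2)^{-q}$.

(iii) Again let $p\geq q$, so that $\Delta=\min\{1-p,q\}$. Use the cycle of
Proposition~\ref{prop:hom}. By \eqref{eq:w}, an upward step from $y$ to $x$ has
\[
\frac{w(x,y)}{w(\kappa,1)}\leq4\Bigl(\frac x\kappa\Bigr)^{1-p}y^{-q}
\leq4\Bigl(\frac{x}{\kappa y}\Bigr)^{\Delta}=4\kappa^{-\Delta(n-2)/(n-1)} .
\]
Sum over the $n-1$ upward steps.
\end{proof}

This changes which shape to prefer. For $0<r<2$ the diagonal member has
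$\Delta=\tfrac12\min\{r,2-r\}>0$. The boundary member of the same degree, which
is $(r,0)$ or $(1,r-1)$, has $\Delta=0$. For $r\notin[0,2]$ every shape has
$\Delta\geq\tfrac12(|r-1|-1)>0$.

\section{THE BURES--WASSERSTEIN CORNER}
\label{sec:bw}

By Proposition~\ref{prop:square}, the floor is bounded on the boundary of the
square except at BW, where it has order $\log\kappa$ in high dimension. In fixed
dimension the cycles give no growing bound for BW. Its cost
$w=2|x-y|/(x+y)$ is comparable to the distance $\min\{1,|\log(x/y)|\}$, so all
cycle ratios are $O(n)$. We must compare different spectra, and the scale of the
Hessian may change between them. This freedom gives a small gain. Write
$\log^{[k]}$ and $\exp^{[k]}$ for the $k$-fold iterates of $\log$ and $\exp$.

\begin{proposition}[The BW floor in fixed dimension]
\label{prop:bw}
For every $n\geq2$ there are $c_n,C_n>0$ such that, for all sufficiently large
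$\kappa$,
\[
c_n\,\frac{\log\kappa}{\log^{[n]}\kappa}\ \leq\ K_{1,0}(n,\kappa)\ \leq\
C_n\,\frac{\log\kappa}{\log^{[n]}\kappa}.
\]
\end{proposition}

We prove the two bounds in turn, with $\phi(x,y)=(x+y)/2$ throughout.

\subsection{A tower of growth rates}

Shrinking the smallest eigenvalue forces a gradient gap to grow exponentially.
That growth forces a faster rate for the next eigenvalue, and so on up the
spectrum. The curvature in the largest eigenvalue caps the resulting tower.

\begin{proof}[Proof of the lower bound]
Let $f$ be admissible with $\kappa_\phi(f,X)\leq K$ on $\Omega_\kappa$. Let
$c(d)>0$ be the Haar average of the minimum of \eqref{eq:rayleigh}. Averaging
and \eqref{eq:avg} give
\begin{equation}
c\sum_i\frac{v_i^2}{d_i}\leq\nabla^2F[v,v]\leq Kc\sum_i\frac{v_i^2}{d_i},
\qquad
c\leq\frac{\partial_iF-\partial_jF}{w(d_i,d_j)}\leq Kc\quad(d_i>d_j).
\label{eq:F}
\end{equation}

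\emph{Coordinates.} Put $\Lambda=\log(\kappa/7)/(2n-2)$ and assume
$\Lambda\geq30$. For $2\leq k\leq n$ let $I_k=[(2k-3)\Lambda,(2k-2)\Lambda]$. Set
\[
d_k=e^{-s_k}\quad(k\geq2),\qquad d_1=x-\sum_{k\geq2}d_k ,
\]
with $x\in[5,7]$, $s_2\in[0,2\Lambda]$ and $s_k\in I_k$ for $k\geq3$. Then
$3\leq d_1\leq7$, $1\geq d_2>\dots>d_n$ and $d_1/d_n\leq\kappa$. In these
coordinates $\partial_x=\partial_1$ and
$\partial_{s_k}=d_k(\partial_1-\partial_k)$.

Define $h_k=\partial_1F-\partial_kF$. Since $1\leq w(d_1,d_k)\leq2$,
\eqref{eq:F} gives $c\leq h_k\leq2Kc$ and $h_2\leq\dots\leq h_n$. Moreover
$\partial_{s_j}h_k=d_j\nabla^2F[e_1-e_j,e_1-e_k]$. By \eqref{eq:F} and
Cauchy--Schwarz, for all $j,k\geq2$,
\begin{equation}
\partial_{s_k}h_k\geq c\geq\frac{h_j}{2K},\qquad
|\partial_{s_j}\log h_k|\leq2K\sqrt{d_j/d_k}.
\label{eq:h}
\end{equation}
Let $T=\Lambda/(2K)$. We show that $T\geq2$ implies $\exp^{[n-1]}(T)<10K^2$.

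\emph{Growth.} Assume $T\geq2$, and put $t_n=e^T$ and $t_k=e^{t_{k+1}}$. We
claim that $h_k$ grows by a factor of at least $t_k$ as $s_k$ crosses $I_k$,
whenever each later $s_j$ is at the right end of $I_j$. The remaining
coordinates are arbitrary.

For $k=n$ this follows from $\partial_{s_n}\log h_n\geq1/(2K)$. Assume the claim
for $k+1$, and fix $s_k\in I_k$. As $s_{k+1}$ crosses $I_{k+1}$, the second
bound in \eqref{eq:h} lets $\log h_k$ change by at most
$4Ke^{-\Lambda/2}\leq\Lambda e^{-\Lambda/2}<\log2$. At the left end
$h_{k+1}\geq h_k$, so at the right end $h_{k+1}\geq t_{k+1}h_k/2$. There the
first bound in \eqref{eq:h} gives $\partial_{s_k}\log h_k\geq t_{k+1}/(4K)$.
Integrating over $I_k$ gives at least $Tt_{k+1}/2\geq t_{k+1}$, which proves the
claim.

\emph{The cap.} Suppose that $t_2=\exp^{[n-1]}(T)\geq10K^2$. Fix $s_3,\dots,s_n$
at their right ends, and write $h(x,s)$ for $h_2$ at $s_2=s$. Put
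\[
u(x)=F\big|_{s_2=2\Lambda}-F\big|_{s_2=\Lambda}
=\int_\Lambda^{2\Lambda}e^{-s}h(x,s)\,ds .
\]
Since $h$ increases in $s$, we have $0<u(x)\leq e^{-\Lambda}h(x,2\Lambda)$. By
\eqref{eq:F}, $h/(14K)\leq\partial_x^2F\leq Kh/3$. The growth claim then gives
\[
u''(x)\geq\frac{h(x,2\Lambda)}{14K}-\frac{Kh(x,\Lambda)}3
\geq\frac{h(x,2\Lambda)}{28K}\geq\mu^2u(x),\qquad
\mu^2=\frac{e^\Lambda}{28K}.
\]
The function $t\mapsto u(6+t)+u(6-t)$ obeys the same inequality and has zero
slope at $0$. Hence $u(5)+u(7)\geq2u(6)\cosh\mu$.

On the other hand, $|\partial_s\log h|\leq2K$ by \eqref{eq:h}. At $s=0$ we have
$d_2=1$, so $|\partial_xh|=|\nabla^2F[e_1,e_1-e_2]|\leq Kc\leq Kh$. Following
the path $(x,s)\to(x,0)\to(6,0)\to(6,s)$ gives
$h(x,s)\leq e^{9K\Lambda}h(6,s)$, and so $u(x)\leq e^{9K\Lambda}u(6)$. Thus
$\cosh\mu\leq e^{9K\Lambda}$ and $\mu\leq10K\Lambda$. This says
$e^\Lambda\leq2800K^3\Lambda^2\leq2800\Lambda^5$, which is false for
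$\Lambda\geq30$.

Therefore either $T<2$, or $K\leq\Lambda/4$ and
$\exp^{[n-1]}(T)<10K^2\leq\Lambda^2$. For large $\kappa$, both cases give
$T\leq2\log^{[n]}\kappa$. Hence
$K=\Lambda/(2T)\geq\Lambda/(4\log^{[n]}\kappa)$.
\end{proof}

\subsection{An objective that follows the tower}

The matching objective assigns a different growth rate to each ordered
eigenvalue. It must remain smooth where eigenvalues cross, so we use smooth
substitutes for them. Let $\sigma_k(X)$ be the $k$th elementary symmetric
polynomial of the eigenvalues, with $\sigma_0=1$, and put
$z_k=\sigma_k/\sigma_{k-1}$. Newton's inequalities give
\[
\tr X=z_1\geq z_2\geq\dots\geq z_n=1/\tr X^{-1}.
\]
Marcus and Lopes \cite{marcus} proved that $z_k$ is a concave function of the
positive eigenvalues. A symmetric concave function of the eigenvalues is concave
in the matrix \cite{davis}, so $z_k$ is concave on $\SPD$.

Fix $X$ and a direction $U$. Primes now denote derivatives along $X+tU$ at
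$t=0$. Write $g=g_X^\phi(U,U)$ and
\[
\eta_k=z_k'/z_k,\qquad R_k=-z_k''/z_k\geq0,\qquad
Q_k=-(\log z_k)''=R_k+\eta_k^2 .
\]

\begin{proposition}[The BW metric in terms of the $z_k$]
\label{prop:z}
For all $X\in\SPD$ and symmetric $U$,
\begin{equation}
\max_kz_kQ_k\ \leq\ g\ \leq\ 4n\sum_kz_kQ_k .
\label{eq:z}
\end{equation}
\end{proposition}

\begin{proof}
By invariance, take $X$ diagonal. For positive functions $y_\nu$ with sum $y$,
\begin{equation}
-(\log y)''\leq-\sum_\nu\frac{y_\nu}{y}\,(\log y_\nu)'' ,
\label{eq:mix}
\end{equation}
since the difference is the variance of $(\log y_\nu)'$ under the weights
$y_\nu/y$. Let $N_k=-(\log\sigma_k)''=Q_1+\dots+Q_k$.

Write $\sigma_k$ as the sum of the principal minors $\det X_S$ with $|S|=k$.
Each has $-(\log\det X_S)''=\sum_{i,j\in S}U_{ij}^2/(d_id_j)$. The minors with
$i,j\in S$ sum to at most $\min\{d_i,d_j\}\,\sigma_{k-1}$. So \eqref{eq:mix}
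gives
\[
z_kQ_k\leq z_kN_k\leq\sum_{i,j}\frac{U_{ij}^2}{\max\{d_i,d_j\}}\leq g .
\]

Next apply \eqref{eq:mix} to $\det(X+\tau I)=\sum_{k=0}^n\tau^{n-k}\sigma_k$ for
a fixed $\tau>0$. The weights $\pi_k=\tau^{n-k}\sigma_k/\det(X+\tau I)$ satisfy
$\tau\pi_k=z_k\pi_{k-1}$. Since the $z_k$ decrease,
\[
\sum_{i,j}\frac{\tau\,U_{ij}^2}{(d_i+\tau)(d_j+\tau)}
\leq\sum_{k\geq1}\pi_{k-1}z_kN_k\leq\sum_kz_kQ_k .
\]
For $\tau=d_j$, column $j$ on the left contributes
$\sum_iU_{ij}^2/(2d_i+2d_j)$. These $n$ contributions sum to $g/4$.
\end{proof}

\begin{proof}[Proof of the upper bound in Proposition~\ref{prop:bw}]
\emph{Parameters.} Put
\[
L=\log(n^2\kappa),\quad T=\tfrac14\log^{[n-1]}L,\quad B=L/T,\quad
a_n=1,\quad a_{k-1}=e^{Ta_k},\quad \theta_k=a_k/B .
\]
For large $\kappa$ we have $T\geq1$, so $a_1\geq\dots\geq a_n$. The inequality
$4y\leq e^{3y}$ at $y=Ta_k$ gives $4Ta_{k-1}\leq\exp(4Ta_k)$. By induction,
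$a_1^4=\exp(4Ta_2)\leq\exp^{[n-1]}(4T)=L$. Hence $a_1^2/B\leq T/\sqrt L\to0$,
and we may assume
\begin{equation}
a_1\theta_1\leq1/(128n^5).
\label{eq:small}
\end{equation}
In particular $\theta_k\leq\theta_1\leq1/n\leq\tfrac12$.

\emph{The objective.} Let $H_1=1$, and for $k\geq2$ define
\[
v_k=(z_{k-1}/z_k)^{\theta_k},\qquad H_k=v_2\cdots v_k,\qquad
m_k=z_k\Bigl(\frac{v_k-1}{\theta_k}+2\Bigr).
\]
The objective is the smooth function
\begin{equation}
f=a_1z_1\log z_1-\sum_{k=2}^na_kH_{k-1}m_k .
\label{eq:objective}
\end{equation}
We show that $f''$ lies between multiples of $H_ng$ on $\Omega_\kappa$. There
$z_1/z_n\leq e^L$, so for $k<n$ we have
$H_n/H_k\leq(z_k/z_n)^{\theta_{k+1}}\leq e^{Ta_{k+1}}=a_k$. Thus, for all $k$,
\begin{equation}
1\leq H_k\leq H_n\leq a_kH_k .
\label{eq:H}
\end{equation}

\emph{The main part.} As a function of $(z_{k-1},z_k)$, $m_k$ is homogeneous of
degree one. Its partial derivatives are $v_kz_k/z_{k-1}$ and $\beta_kv_k$, where
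\[
\beta_k=1+\frac{1-2\theta_k}{\theta_k}\Bigl(1-\frac1{v_k}\Bigr)
\in[1,1/\theta_k].
\]
The chain rule gives
\[
-m_k''=v_kz_k\bigl[R_{k-1}+\beta_kR_k+(1-\theta_k)(\eta_k-\eta_{k-1})^2\bigr].
\]
Since $z_1$ is linear, $R_1=0$. The terms of $f''$ with no derivative on
$H_{k-1}$ sum to
\[
M=a_1z_1\eta_1^2+\sum_{k=2}^na_kH_kz_k
\bigl[R_{k-1}+\beta_kR_k+(1-\theta_k)(\eta_k-\eta_{k-1})^2\bigr].
\]
Set $\eta_0=0$. Cauchy--Schwarz and the ordering of the $z_k$ give
$z_k\eta_k^2\leq n\sum_jz_j(\eta_j-\eta_{j-1})^2$. With \eqref{eq:H} and
\eqref{eq:z},
\[
M\geq\frac{H_n}2\sum_{k=1}^nz_k\bigl[R_k+(\eta_k-\eta_{k-1})^2\bigr]
\geq\frac{H_n}{2n^2}\sum_kz_kQ_k\geq\frac{H_ng}{8n^3}.
\]
In the other direction, \eqref{eq:z} bounds the first term of $M$ by $a_1g$ and
the $k$th by $a_k(5+1/\theta_k)H_ng$. Each is at most $4BH_ng$, so
$M\leq4nBH_ng$.

\emph{The remainder.} We have
$f''-M=-\sum_ka_k(H_{k-1}''m_k+2H_{k-1}'m_k')$. The function $\log H_{k-1}$ is a
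linear combination of $\log z_1,\dots,\log z_{k-1}$, with coefficients at most
$\theta_1$ in absolute value. For $j<k$, \eqref{eq:z} gives
$\eta_j^2\leq Q_j\leq g/z_{k-1}$. Using $n\theta_1\leq1$,
\[
|H_{k-1}'|\leq n\theta_1H_n\sqrt{g/z_{k-1}},\qquad
|H_{k-1}''|\leq2n\theta_1H_n\,g/z_{k-1}.
\]
Since $(y^\theta-1)/\theta$ increases in $\theta$ and $\theta_k\leq\frac12$, we
have $0<m_k\leq2\sqrt{z_{k-1}z_k}\leq2z_{k-1}$. The partial derivatives of $m_k$
are positive, so Euler's identity gives
$|m_k'|\leq m_k\sqrt{g/z_k}\leq2\sqrt{z_{k-1}g}$. By \eqref{eq:small},
\[
|f''-M|\leq8n^2a_1\theta_1H_ng\leq\frac{H_ng}{16n^3}.
\]

Therefore $H_ng/(16n^3)\leq f''\leq5nBH_ng$ for every $U$ and every
$X\in\Omega_\kappa$. So $f$ is admissible and $\kappa_\phi(f,X)\leq80n^4B$.
Finally, $B\sim4\log\kappa/\log^{[n]}\kappa$ as $\kappa\to\infty$.
\end{proof}

\begin{corollary}[Members with a bounded floor]
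\label{cor:bounded}
Fix $n\geq3$. Then $K_{p,q}(n,\kappa)$ is bounded in $\kappa$ if and only if
$(p,q)$ lies on the boundary of $[0,1]^2$ and is neither $(1,0)$ nor $(0,1)$.
\end{corollary}

\begin{proof}
Those boundary points have $\Delta=0$ and $r\neq1$, so the upper bound of
Proposition~\ref{prop:square}(i) is a constant. Parts (ii) and (iii) exclude the
points off the boundary, and Proposition~\ref{prop:bw} excludes the two BW
corners.
\end{proof}

\section{EXAMPLES}

Table~\ref{tab:values} evaluates \eqref{eq:sandwich} at the dimension and
condition number of the digits covariance in \cite[Section~5.1]{li}. In each row
$\rho$ is monotone, and the two bounds are within $3\%$ of each other. The listed
objective is therefore within $3\%$ of the best admissible objective for that
metric.

\begin{table}[ht]
\centering
\caption{Bounds on $K_\phi(36,9836)$, rounded outward. The objective in each row
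attains the upper bound.}
\label{tab:values}
\medskip
\begin{tabular}{@{}lllrr@{}}
\toprule
metric & objective & $\rho(t)$ & lower & upper\\
\midrule
Bures--Wasserstein & $\tr(X\log X)$ & $t\coth t$ & $4.57$ & $4.60$\\
$p=q=1/2$ & $\tr(X\log X)$ & $t/\sinh t$ & $10.75$ & $10.79$\\
log-Euclidean & $-\log\det X$ & $(\sinh t/t)^2$ & $115.6$ & $116.4$\\
$p=q=3/2$ & $\tr X^{-1}$ & $\cosh t$ & $49.16$ & $49.59$\\
$p=q=2$ & $\tr X^{-2}$ & $(1+2\cosh2t)/3$ & $3204$ & $3280$\\
\bottomrule
\end{tabular}
\end{table}

Li et al.\ report that the log-Euclidean metric misses their floor by a factor
of $116$ on precision estimation. The third row shows that every admissible
objective has a solution with condition number nearly that large. The last two
rows are their barrier regularizers, which are optimal for the diagonal members
of degree $3$ and $4$ as $n\to\infty$.

\textbf{On data that enter nonlinearly.}
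The inverse fit $\tfrac12\lVert X^{-1}-T\rVert_{\mathrm F}^2$ has condition
number one at its minimizer for $p=q=2$ \cite{li}. This agrees with the last
row, because its Hessian changes with the data $T$. Our bounds concern the worst
$C$ in \eqref{eq:tilt}, and they do not exclude good conditioning on a
particular instance.

\textbf{On weights outside the family.}
The loss is not forced by the degree. The weight
$(x-y)/(\psi_r'(x)-\psi_r'(y))$ has degree $r$ and $\rho\equiv1$, so its floor is
one. It is the mixed-power-Euclidean metric of \cite{tp} with parameters
$(1,1-r)$. For $r\notin[0,2]$ it removes a polynomial loss that every shape in
the $(p,q)$ family incurs when $n\geq3$.

\section{CONCLUSION}

When the data enter linearly, the metric alone sets a conditioning floor for all
admissible objectives. For $n\geq\max\{3,1+\log\kappa\}$, the exponent of that
floor in the $(p,q)$ family is the distance $\Delta$ to the boundary of the unit
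square, and trace functions attain its order. In fixed dimension $n\geq3$ the
exponent is still $\Delta$ on and outside the boundary, and the BW floor has
order $\log\kappa/\log^{[n]}\kappa$. Two gaps remain in fixed dimension. Inside
the square we place the exponent only between $\Delta(n-2)/(n-1)$ and $\Delta$.
Outside the square on the line $p+q=1$, our bounds differ by a factor of order
$\log\kappa$.

\end{document}
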